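# Recovering Arbitrarily Many Clusters from Binary Ordinal Search Data with Known Item Precisions: Minimax Rates and a Threshold at 3/8

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary ordinal search (BOS) model of Biernacki and Jacques explains an ordinal answer as the outcome of a noisy search for the respondent's true category. We determine how well the distribution of the true categories can be recovered. Our mixtures have any number of clusters, with arbitrary modes and proportions, on $d$ items with $m$ categories each. Each item has a known precision in $(0,1)$, shared by all clusters. We prove that such mixtures are always identifiable. We find the minimax risk for the mixing distribution, in Wasserstein and total variation distances, for every sample size $n$ and every $m$, up to factors depending only on $d$ and the precisions. The joint distribution function of the modes can be estimated in $L^2$ at rate $n^{-1/2}$, uniformly in $m$ and in the number of clusters, if and only if every precision exceeds $3/8$. Above this threshold, the precisions may instead be learned from control questions with known answers. The proofs rest on two positivity inequalities for the matrix of BOS probabilities.

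**Keywords.** Ordinal data, binary search algorithm, mixing distribution, deconvolution, minimax rate.

## 1 Introduction

Model-based clustering describes a population through a mixing distribution, whose atoms are the clusters. For ordinal data, Biernacki and Jacques [2] gave this distribution a concrete meaning. In their BOS model, a respondent holds a true category $\mu$ and looks for it by a binary search. Each comparison is perfect with probability $\pi$, the precision, and blind otherwise. Clustering then amounts to recovering the distribution of the true categories from the answers. The model has since been extended to co-clustering [10] and implemented in software [13].

How much of this distribution survives the search? Three lines of work bear on the question.

1. *Identifiability.* Algebraic methods give generic identifiability of latent class models with a limited number of classes [1]. Identifiability of BOS mixtures is left open in [2].
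2. *Rates for smooth mixtures.* For strongly identifiable one-parameter families, the worst-case Wasserstein rate with $g$ clusters is $n^{-1/(4g-2)}$ [9]. For Gaussian components with no bound on $g$, it is only logarithmic, even when the variance is known [5].
3. *Additive noise of low smoothness.* Polynomial rates hold when a known additive noise has a polynomially decaying Fourier transform [4, 8, 12].

None of these applies directly. The BOS probabilities are sums over search paths, they are not translation invariant, and their matrix is not symmetric.

In this work we show that the search nevertheless acts like a fractional integration of order

$$\gamma(\pi)=\frac{3-\sqrt{1+8\pi}}{2}\in(0,1). \tag{1}$$

We deduce matching upper and lower bounds for recovering the mixing distribution. The number of clusters does not enter them, and the true categories of different items may be arbitrarily dependent. Since $\gamma(3/8)=1/2$, a transition occurs at precision $3/8$.

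Some assumption on the precisions is unavoidable here, since every distribution of answers is a mixture of components of precision $1$. We assume that the precision depends on the item only, and that it is known or calibrated. The cluster-specific precisions allowed in [2] are not covered.

Section 2 describes the univariate model and its properties. Section 3 states the results for mixtures, Section 4 gives some numerical values, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Univariate model

### 2.1 Stochastic binary search and its matrix

Let $m\ge2$, $0<\pi<1$ and $q=1-\pi$. The search starts from $I=\{1,\dots,m\}$. As long as $|I|\ge2$, it repeats three steps.

**Step 1.** A uniform break point $y\in I$ splits $I$ into the part left of $y$, the singleton $\{y\}$, and the part right of $y$.

**Step 2.** The comparison is declared perfect with probability $\pi$, and blind otherwise.

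**Step 3.** A perfect comparison keeps the part containing the point of $I$ nearest to $\mu$. A blind one keeps a part with probability proportional to its number of elements.

The final singleton is the answer. We write $P(\mu,x)$ for the probability of the answer $x$. The $m\times m$ matrix $P$ can be computed in polynomial time by recursion on the interval (see [11]).

Write $\varpi=3.14\ldots$, and let

$$e_0=1,\qquad e_k(x)=\sqrt2\cos\big(\varpi k(x-\tfrac12)/m\big),\quad 1\le k<m.$$

A signed measure $\rho$ on $\{1,\dots,m\}$ is a row vector, with coefficients $\rho_k=\sum_x\rho(x)e_k(x)$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on the precisions and the number of items.

### 2.2 Properties of the BOS matrix

**Positivity.** If $\rho$ has total mass zero and $\eta=\rho P$, then $\sum_{k\ge1}\rho_k\eta_k\gtrsim\sum_{k\ge1}k^{-\gamma}\rho_k^2$. A second inequality of this kind holds for the distribution functions (Proposition A.4).

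**Invertibility.** The matrix $P$ is invertible. The scores $\psi_k=P^{-1}e_k$ satisfy $\mathrm E[\psi_k(X)\mid\mu]=e_k(\mu)$ and

$$\max_x\sum_{k\le L}\psi_k(x)^2\lesssim L^{1+2\gamma},\qquad L\ge1 \tag{2}$$

(Proposition A.5).

**Smoothing.** The exponent $\gamma$ is exact: an oscillation of width $w$ in the middle of the scale is damped by a factor $O((w/m)^\gamma)$ (Proposition A.6).

## 3 Latent class extension for clustering

### 3.1 Multivariate model

Consider $d$ items with precisions $\pi_1,\dots,\pi_d\in(0,1)$ and matrices $P_1,\dots,P_d$. Let $\nu$ be any probability distribution on $\{1,\dots,m\}^d$. We observe an $n$-sample from

$$\mathrm p(\mathbf x;\nu)=\sum_{\boldsymbol\mu}\nu(\boldsymbol\mu)\prod_{h=1}^dP_h(\mu_h,x_h).$$

The atoms of $\nu$ are the modes of the clusters, and their masses are the proportions. There may be up to $m^d$ clusters.

We use three losses. The first is $\|\nu-\nu'\|_1$. The second is the Wasserstein distance for a scale of unit length,

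$$W(\nu,\nu')=\sup\Big\{\sum\varphi\,(\nu-\nu'):\ |\varphi(\mathbf x)-\varphi(\mathbf y)|\le\|\mathbf x-\mathbf y\|_1/m\Big\}.$$

The third is the $L^2$ distance between joint distribution functions,

$$D(\nu,\nu')^2=m^{-d}\sum_{\mathbf x}\big(F_\nu(\mathbf x)-F_{\nu'}(\mathbf x)\big)^2.$$

Let $R_1,R_W,R_D$ be the corresponding minimax risks $\inf_{\hat\nu}\sup_\nu \mathrm E[\text{loss}]$, the precisions being known. Put

$$\tau=d+2\sum_{h=1}^d\gamma(\pi_h),\qquad K=\min(m,n^{1/\tau}).$$

### 3.2 Optimal estimation of the mixing distribution

**Theorem 1** *(Minimax rates.) For known precisions in $(0,1)$, the distribution $\nu$ is identifiable. For all $n\ge1$ and $m\ge2$,*

$$R_1\asymp\min\Big(1,\sqrt{m^\tau/n}\Big),\qquad 
R_W\asymp\frac1{\sqrt n}\times\begin{cases}1&\text{if }\tau<2,\\ \sqrt{\log(2K)}&\text{if }\tau=2,\\ K^{\tau/2-1}&\text{if }\tau>2.\end{cases}$$

For one item on a long scale ($m\ge n^{1/\tau}$), the Wasserstein rate is thus $n^{-1/2}$ if $\pi>3/8$. It is $\sqrt{\log(2n)/n}$ if $\pi=3/8$, and $n^{-1/(4-\sqrt{1+8\pi})}$ if $\pi<3/8$.

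**Theorem 2** *(Critical precision.) For any $d$ and known precisions in $(0,1)$, we have $\sup_{n,m}\sqrt n\,R_D<\infty$ if and only if $\min_h\pi_h>3/8$.*

**Theorem 3** *(Calibration.) Suppose the precisions are unknown and lie in a given compact subinterval of $(3/8,1)$. Suppose that, for each $h$, we also observe an independent $n$-sample from $P_h(1,\cdot)$, that is, answers to a control question whose true category is $1$. Then some estimator satisfies $\mathrm E\,D(\hat\nu,\nu)\le Cn^{-1/2}$, where $C$ depends only on $d$ and the interval.*

**Estimators.** Let $\tilde\nu$ be the empirical distribution of the answers multiplied by $(P_1\otimes\dots\otimes P_d)^{-1}$. For $\|\cdot\|_1$ and $D$, we take the nearest probability distribution to $\tilde\nu$. For $W$, we take a probability distribution minimizing

$$S(\nu')^2=\sum_{0<|\mathbf k|\le K}\frac{(\nu'_{\mathbf k}-\tilde\nu_{\mathbf k})^2}{|\mathbf k|^2}. \tag{3}$$

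Here $\mathbf k\in\{0,\dots,m-1\}^d$, $|\mathbf k|=\max_hk_h$, and coefficients are taken against $e_{k_1}\otimes\dots\otimes e_{k_d}$. These are convex programs in $m^d$ variables, and they require no choice of a number of clusters.

### 3.3 Comparison with the state of the art

In contrast with smooth mixtures [5, 9], the rates stay polynomial however many clusters there are. For one item they are always faster than $n^{-1/3}$.

The three regimes around the order $1/2$ are known for additive noise, from Hall and Lahiri [8] and from Dedecker, Fischer and Michel [4]. These are the closest earlier results, and we follow their general scheme of inversion followed by smoothing. Multivariate additive noise is studied in [12]. In those works the order is an assumption on a Fourier transform. Here both invertibility and the order (1) are derived from the search algorithm, uniformly over finite scales. Our lower bound also captures the logarithm in the critical case, which that of [4] does not.

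## 4 Numerical illustration

Table 1 evaluates the exponents at some precisions reported in the one-cluster fits of [2]. These values fall on both sides of $3/8$. They only indicate a realistic range, since those data use short scales, and for fixed $m$ the rate in $n$ is always $n^{-1/2}$.

| $\pi$ | 0.10 | 0.27 | 0.37 | 0.39 | 0.59 |
|---|---|---|---|---|---|
| $\gamma(\pi)$ | 0.829 | 0.611 | 0.505 | 0.485 | 0.304 |
| $a$ in $R_W\asymp n^{-a}$ | 0.376 | 0.450 | 0.498 | 0.5 | 0.5 |

Table 1: Order of smoothing and Wasserstein rate for one item on a long scale.

## 5 Concluding remarks

With known item precisions, we have determined up to constants how much information the noisy search destroys.

The upper bounds tolerate some heterogeneity. Suppose each answer is produced with its own precision, drawn from a known law independently of everything else. Proposition A.4 is linear in $P$, and Proposition A.5 uses nothing else about the stochastic matrix $P$. Hence $R_D=O(n^{-1/2})$, uniformly in $m$, as soon as this law gives positive mass to $(3/8,1)$.

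Rates for precisions that depend on the cluster, or that must be learned without control questions, remain open.

## APPENDIX A. The BOS matrix: statements and proofs

Put $s=2-\gamma\in(1,2)$ and $\beta=\sqrt\pi$. Since $s(s-1)=2\pi\le(1+\beta)\beta$, we have $s\le1+\beta$. Constants in this appendix are locally uniform in $\pi$.

Let $\xi(N,k)=(\pi+qk/N)/N$, so that $\pi/N\le\xi(N,k)\le1/N$. A *cut* deletes an initial or a final segment of an interval. A cut from size $N$ to size $k$ has weight $\xi(N,k)$. Let $Z(I)$ be the sum, over all sequences of cuts from $\{1,\dots,m\}$ to $I$, of the product of their weights. If $|I|\ge2$ and $\mu\in I$, then $Z(I)$ is the probability that the search visits $I$.

For $\theta\in\{1,2\}$, define

$$z_\theta(k,k)=1,\qquad z_\theta(N,k)=\theta\sum_{N'=k}^{N-1}\xi(N,N')z_\theta(N',k)\quad(N>k).$$

Then $Z(\{1,\dots,k\})=z_1(m,k)$ and $\sum_{|I|=k}Z(I)=z_2(m,k)$. For $1\le i<m$, put

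$$c^+(i,k)=\pi\sum_{a=1}^{i}\frac{Z(\{a,\dots,i+k\})}{i+k-a+1}\quad(1\le k\le m-i),\qquad c^-(i,k)=c^+(m-i,k).$$

The exponents below arise as in the analysis of partial match queries [6].

**Proposition A.1** *(Visited intervals.)*

*(i) For $N>k$, we have $Nz_\theta(N,k)\asymp\sum_{N'=k}^{N-1}z_\theta(N',k)\asymp(N/k)^{\lambda_\theta}$, where $\lambda_1=\beta$ and $\lambda_2=s$.*

*(ii) $Z(I)\gtrsim m^{-\gamma}|I|^{-s}$. The reverse bound holds if $I$ meets $[m/4,3m/4]$ and contains neither $1$ nor $m$.*

*(iii) $c^\pm(i,k)\gtrsim m^{-\gamma}k^{-s}$. If $m/4\le i\le3m/4$, then $\sum_{k\ge j}c^\pm(i,k)\lesssim m^{-\gamma}j^{1-s}$.*

**Proof** (i) Let $u_N=\sum_{k\le N'<N}z_\theta(N',k)$ and $v_N=\sum_{k\le N'<N}(N'/N)z_\theta(N',k)$. Then $z_\theta(N,k)=\theta(\pi u_N+qv_N)/N$. The positive vector $V_N=(u_N,v_N)^\top$ therefore satisfies

$$V_{N+1}=\Big(\mathrm{Id}+\frac HN+O(N^{-2})\Big)V_N,\qquad H=\begin{pmatrix}\theta\pi&\theta q\\ \theta\pi&\theta q-1\end{pmatrix}.$$

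The largest eigenvalue of $H$ solves $\lambda^2-(\theta-1)\lambda-\theta\pi=0$, so it is $\lambda_\theta$. It has a positive left eigenvector $\ell$. Hence $\ell V_{N+1}/\ell V_N=1+\lambda_\theta/N+O(N^{-2})$. This ratio is also at least $1/2$, because $V_{N+1}\ge V_N/2$. Multiply the ratios, starting from $V_{k+1}=(1,k/(k+1))^\top$.

(ii) Let $k=|I|$. Write $Z(l,r)$ for the value of $Z(I)$ in a table with $l$ categories left of $I$ and $r$ right of it. By symmetry assume $l\le r$, and put $h=l+k$. We first show that

$$Z(l,r)\gtrsim h^{-2}(h/k)^s\qquad\text{if } l\le r\le3h. \tag{4}$$

If $l=0$, then $h=k$ and $Z\ge\pi/(4h)$. Otherwise, cut once on the left and then once on the right. This gives

$$Z(l,r)\ge\Big(\frac\pi{4h}\Big)^2\sum_{l'+r'<l}Z(l',r')=\Big(\frac\pi{4h}\Big)^2\sum_{N=k}^{h-1}z_2(N,k),$$

and (4) follows from (i). This settles the case $r\le3h$, where $m\asymp h$.

If $r>3h$, cut on the right until, for the first time, at most $3h$ categories remain on that side. For each $r'\in[h,3h]$, the weight of arriving at $r'$ is

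$$\sum_{4h<N\le m}z_1(m,N)\,\xi(N,h+r')\gtrsim m^{-1}(m/h)^\beta.$$

To see this, keep the terms $N\le8h$ if $m\ge8h$, and the term $N=m$ otherwise. Summing over $r'$ and using (4),

$$Z(l,r)\gtrsim m^{-2}(m/h)^{1+\beta}(h/k)^s\ge m^{-\gamma}k^{-s}.$$

For the reverse bound, every sequence starts with a run of cuts on one side, followed by a first cut on the other side, which leads to some $(l',r')$. The run ends at a size $N\in[m/4,m)$, determined by $(l',r')$ and the side. This initial part has total weight at most $z_1(m,N)/N\lesssim m^{-2}$. So $Z(I)\lesssim m^{-2}\sum_{N'<m}z_2(N',k)$, and (i) applies.

(iii) It suffices to treat $c^+$. If $i\ge k$, apply (ii) to the $k$ terms with $a>i-k$. If $i<k$, the term $a=1$ is $\gtrsim m^{-2}(m/k)^{1+\beta}$ by (i).

For the upper bound, at most $N$ intervals of size $N$ contain $i$. Those avoiding $1$ and $m$ thus contribute $\lesssim\sum_{N>j}m^{-\gamma}N^{-s}$. The others have size at least $m/4$, and their values of $Z$ sum to $O(1)$ by (i). They contribute $O(1/m)$, and $1/m\le m^{-\gamma}j^{1-s}$ for $j\le m$. ∎

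Let $Y_N$ be the answer on $N$ categories when $\mu=1$. Put $p_N(x)=\Pr(Y_N=x)$ and $\sigma_N(x)=p_N(x)-p_N(x+1)$.

**Proposition A.2** *(Mode at an end.) For $1\le x\le N$, we have $\sigma_N(x)\ge0$ and $p_{N+1}(x+1)\le p_N(x)$. If $N\ge2x-1$, then*

$$p_N(x)\ge\frac q{4N},\qquad\sigma_N(x)\gtrsim N^{-\gamma}x^{-s}.$$

**Proof** Let $G(l,r)=Np_N(l+1)$, where $N=l+r+1$, and write $N'=l+r'+1$. Conditioning on the first break point gives

$$NG(l,r)=q+\pi N\mathbb I(l=0)+q\sum_{l'<l}G(l',r)+\sum_{r'<r}\Big(q+\pi\frac N{N'}\Big)G(l,r').$$

Put $A(l,r)=G(l,r)-G(l+1,r)$ and $B(l,r)=G(l,r+1)-G(l,r)$. Subtracting instances of the recursion, and using $N/N'\ge(N+1)/(N'+1)$, we obtain

$$(N+1)B(l,r)=\pi\mathbb I(l=0)+q\sum_{l'<l}B(l',r)+\pi\sum_{r'\le r}\frac{G(l,r')}{N'},$$

$$(N+1)A(l,r)\ge\pi G(l,r)+\sum_{r'<r}\Big(q+\pi\frac{N+1}{N'+1}\Big)A(l,r'). \tag{5}$$

By induction, $A,B\ge0$. Since $(N+1)\sigma_{N+1}(l+1)=A(l,r)+B(l,r)$, both monotonicity claims follow.

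For $l\ge1$, the probability that the first comparison is blind and keeps a right part contained in $\{l+1,\dots,N\}$ is $q(r+1)(r+2)/(2N^2)$. By monotonicity this is at most $(r+1)p_N(l+1)$. Also $G(0,r)\ge1$. Hence $G(l,r)\ge q/4$ whenever $r\ge l-1$, which is the bound on $p_N$.

For $x<N$, dividing (5) by $(N+1)^2$ and iterating yields

$$\sigma_N(x)\ge\pi\sum_{k=x+1}^Nz_1(N,k)\,\frac{G(x-1,k-x-1)}{k^2}.$$

If $N\ge3x$, the terms $2x\le k\le3x$ give $\sigma_N(x)\gtrsim N^{-2}(N/x)^{1+\beta}\ge N^{-\gamma}x^{-s}$. If $2x-1\le N<3x$, the term $k=N$ suffices. The case $x=N=1$ is trivial. ∎

**Proposition A.3** *(Adjacent modes.) Let $\Delta_i=P(i,\cdot)-P(i+1,\cdot)$ and $\kappa^\pm(i,j)=\sum_kc^\pm(i,k)p_k(j)$. Then*

$$\Delta_i=\sum_{j\ge1}\kappa^+(i,j)(\delta_i-\delta_{i+j})+\sum_{j\ge1}\kappa^-(i,j)(\delta_{i+1-j}-\delta_{i+1}). \tag{6}$$

*Moreover $\kappa^\pm(i,j)$ is nonincreasing in $j$, and $P(\mu,x)\le1/(1+|x-\mu|)$.*

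**Proof** Run the searches for $i$ and $i+1$ with the same random choices. They separate only at an interval $I=\{a,\dots,b\}$ containing both, through a perfect comparison at $i$ or at $i+1$. Each of these events has probability $\pi Z(I)/|I|$. In the first case the answers are $i$ and $i+Y_{b-i}$. In the second they are $i+1-Y_{i+1-a}$ and $i+1$. This proves (6).

Monotonicity of $\kappa^\pm$ comes from Proposition A.2. It implies that $P(\mu,x)=p_m(x)-\sum_{i<\mu}\Delta_i(x)$ is nonincreasing for $x\ge\mu$. The last claim follows from this and its mirror image. ∎

Put $\omega_k=2m\sin(\varpi k/(2m))$, so that $\omega_k\asymp k$. If $\rho$ has mass zero, its distribution function is

$$F(i)=\sum_{x\le i}\rho(x)=\sum_{k\ge1}\frac{\rho_k}{\omega_k}\sqrt2\sin(\varpi ki/m), \tag{7}$$

and $\rho P=\sum_{i=1}^{m-1}F(i)\Delta_i$.

**Proposition A.4** *(Two positivity inequalities.) If $\rho$ has mass zero and $\eta=\rho P$, then*

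$$\sum_{k\ge1}\rho_k\eta_k\gtrsim\sum_{k\ge1}k^{-\gamma}\rho_k^2,\qquad\sum_{k\ge1}\frac{\rho_k\eta_k}{\omega_k^2}\gtrsim\sum_{k\ge1}k^{-2-\gamma}\rho_k^2 .$$

**Proof** Let $J=\lceil m/5\rceil$. For a $2m$-periodic sequence $f$, put

$$\mathcal E(f)=\sum_{j=1}^Jj^{-1-s}\sum_{y\bmod 2m}\big(f(y+j)-f(y)\big)^2.$$

If $f(y)=a_0+\sum_{k=1}^{m-1}a_k\sqrt2\cos(\varpi ky/m+\phi_k)$, then Parseval's identity gives

$$\mathcal E(f)=8m\sum_{k\ge1}a_k^2\sum_{j\le J}j^{-1-s}\sin^2\frac{\varpi kj}{2m}\gtrsim m^{1-s}\sum_{k\ge1}k^sa_k^2. \tag{8}$$

For the last step, keep $j\le\lceil m/(5k)\rceil$, where the sine is at least $kj/m$.

*First inequality.* Its left side equals $m\sum_x\rho(x)\eta(x)=m\,F^\top MF$, where $M(i,x)=\Delta_i(x)-\Delta_i(x+1)$ for $1\le i,x<m$. Any square matrix satisfies

$$2F^\top MF=-\sum_{i\ne x}M(i,x)\big(F(i)-F(x)\big)^2+\sum_i(\mathrm{row}_i+\mathrm{col}_i)F(i)^2,$$

where $\mathrm{row}_i$ and $\mathrm{col}_i$ are its row and column sums. By (6),

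$$-M(i,i\pm j)\ge\sum_kc^\pm(i,k)\sigma_k(j)\ge0,\qquad \mathrm{row}_i=\Delta_i(1)-\Delta_i(m)\ge0.$$

The columns telescope, so that

$$\mathrm{col}_i=\sigma_m(i)+\sigma_m(m-i)\gtrsim m^{-\gamma}\min(i,m-i)^{-s}.$$

Let $j\le J$ and $1\le i<i+j<m$. Since $5j-4\le m$, either $m-i\ge3j-2$ or $i+j\ge3j-2$. Keeping the $j$ values $2j-1\le k\le3j-2$ in the corresponding direction, Propositions A.1 and A.2 give

$$-M(i,i+j)-M(i+j,i)\gtrsim m^{-\gamma}j^{-1-s}.$$

Extend $F$ by (7). A pair $(y,y+j)$ lying strictly between consecutive multiples of $m$ is controlled by the last bound. In any other pair, both points are within distance $j$ of a multiple of $m$. Such pairs contribute $\lesssim\sum_iF(i)^2\min(i,m-i)^{-s}$ to $\mathcal E(F)$, and this is controlled by the column sums. Thus $F^\top MF\gtrsim m^{-\gamma}\mathcal E(F)$. Apply (8) with $|a_k|=|\rho_k|/\omega_k$.

*Second inequality.* Its left side equals $m^{-1}\sum_xF(x)F_\eta(x)$. Grouping (6) according to the interval where the searches separate,

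$$\sum_xF(x)F_\eta(x)=\sum_{|I|\ge2}\frac{\pi Z(I)}{|I|}\,(Q_I^++Q_I^-).$$

Here, for $I=\{a,\dots,b\}$,

$$Q_I^+=\sum_{a\le i\le x<b}F(i)F(x)\Pr(Y_{b-i}>x-i),$$

and $Q_I^-$ is its mirror image.

We write $Q_I^+$ as a sum of squares, in the manner of Pólya's criterion. Let $k=b-a$, $f_u=F(b-u)$ and $r_u(t)=p_u(u+1-t)$. Then

$$Q_I^+=\sum_{1\le t\le v\le u\le k}r_u(t)f_uf_v.$$

Put $\alpha(t,u)=r_u(t)-r_{u+1}(t)$ for $u<k$, and $\alpha(t,k)=r_k(t)$. These numbers are nonnegative by Proposition A.2. Expanding the squares shows that

$$2Q_I^+=\sum_uf_u^2+\sum_{t\le u\le k}\alpha(t,u)(f_t+\dots+f_u)^2 .$$

Let $\Phi(x)=\sum_{1\le i<x}F(i)$. Keeping only the terms $u=k$,

$$2Q_I^+\ge\sum_{j\le k}p_k(j)\big(\Phi(a+j)-\Phi(a)\big)^2.$$

Likewise $2Q_I^-\ge\sum_{j\le k}p_k(j)(\Phi(b)-\Phi(b-j))^2$.

Fix $j\le J$ and $1\le x<x+j\le m$. If $x\le2j-2$, all intervals $\{x,\dots,x+k\}$ with $2j-1\le k\le3j-2$ fit in the table. Otherwise all intervals $\{x+j-k,\dots,x+j\}$ with these $k$ fit. By Propositions A.1 and A.2, the square $(\Phi(x+j)-\Phi(x))^2$ receives a total weight $\gtrsim m^{-\gamma}j^{-1-s}$.

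Now $\Phi=\text{const}-\sum_{k\ge1}m\rho_k\omega_k^{-2}e_k$, which extends $\Phi$ by even reflection. A pair crossing a reflection point folds onto a closer pair in the table, and each pair of the table arises a bounded number of times. Hence $\sum_xFF_\eta\gtrsim m^{-\gamma}\mathcal E(\Phi)$. Apply (8) with $|a_k|=m|\rho_k|/\omega_k^2$. ∎

**Proposition A.5** *(Inversion.) The matrix $P$ is invertible. Fix $0\le\epsilon<(1-\gamma)/2$. If $|\eta_k|\lesssim(1+k)^\epsilon$ for all $k$, and $\rho=\eta P^{-1}$, then*

$$\sum_{k\le L}\rho_k^2\lesssim L^{1+2\gamma+2\epsilon}\qquad(L\ge1).$$

*Taking $\eta=\delta_x$ and $\epsilon=0$ gives (2).*

**Proof** If $\rho P=0$, then $\rho$ has mass zero, and Proposition A.4 gives $\rho=0$.

Subtracting $\eta_0P(1,\cdot)$ from $\eta$, and $\eta_0\delta_1$ from $\rho$, we may assume that both have mass zero. For any such pair, Proposition A.4 and the Cauchy–Schwarz inequality give

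$$\sum k^{-\gamma}\rho_k^2\lesssim\sum k^\gamma\eta_k^2,\qquad\sum k^{-2-\gamma}\rho_k^2\lesssim\sum k^{\gamma-2}\eta_k^2.$$

Split $\eta$ into its frequencies $k\le L$ and $k>L$. Apply the first bound to the first part and the second bound to the second part. We get

$$\sum_{k\le L}\rho_k^2\lesssim L^\gamma\sum_{k\le L}k^{\gamma+2\epsilon}+L^{2+\gamma}\sum_{k>L}k^{\gamma-2+2\epsilon}\lesssim L^{1+2\gamma+2\epsilon}.\qquad∎$$

Let $w$ and $i_0$ be integers with $1\le w\le m/32$ and $[i_0-w,i_0+w]\subset[3m/8,5m/8]$. The *bump* of width $w$ and centre $i_0$ is the signed measure equal to $1/m$ on $(i_0-w,i_0]$, to $-1/m$ on $(i_0,i_0+w]$, and to zero elsewhere. Its distribution function is the tent $F(i)=(w-|i-i_0|)_+/m$.

**Proposition A.6** *(Smoothing.) A bump $\rho$ satisfies*

$$|\rho P(x)|\lesssim m^{-1}(w/m)^\gamma\big(1+|x-i_0|/w\big)^{-s}.$$

**Proof** Let $m/4\le i\le3m/4$. By monotonicity of $\kappa^\pm$ and Proposition A.1(iii),

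$$\kappa^\pm(i,j)\le\frac2j\sum_{j'>j/2}\kappa^\pm(i,j')\le\frac2j\sum_{k>j/2}c^\pm(i,k)\lesssim m^{-\gamma}j^{-s}.$$

So $|\Delta_i(x)|\lesssim m^{-\gamma}(1+|x-i|)^{-s}$ by (6). If $|x-i_0|>2w$, insert this into $\rho P=\sum F(i)\Delta_i$ and use $\sum F(i)=w^2/m$.

Now let $|x-i_0|\le2w$, and let $\mu\le x$ be in the support of $\rho$. With $i_1=\lceil m/4\rceil$, Proposition A.3 gives $P(i_1,x)\lesssim1/m$. Hence

$$P(\mu,x)\le P(i_1,x)+\sum_{i_1\le i<\mu}|\Delta_i(x)|\lesssim m^{-\gamma}(1+|x-\mu|)^{\gamma-1}.$$

The case $\mu\ge x$ is symmetric. Summing over the support of $\rho$ gives $|\rho P(x)|\lesssim m^{-1}(w/m)^\gamma$. ∎

## APPENDIX B. Proofs of the theorems

### B.1 Upper bounds in Theorem 1

Identifiability follows from Proposition A.5. The coefficient $\tilde\nu_{\mathbf k}$ is the sample mean of $\prod_h\psi^{(h)}_{k_h}(X_h)$, where $\psi_k^{(h)}=P_h^{-1}e_k$. It is unbiased, and (2) gives

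$$\sum_{|\mathbf k|\le L}\mathrm E(\tilde\nu_{\mathbf k}-\nu_{\mathbf k})^2\lesssim L^\tau/n. \tag{9}$$

We have $\|\tilde\nu-\nu\|_1^2\le\sum_{\mathbf k}(\tilde\nu_{\mathbf k}-\nu_{\mathbf k})^2$. Passing to the nearest probability distribution at most doubles the error, and the resulting error is at most $2$. This proves the bound on $R_1$.

For $W$ we use a standard smoothing inequality (compare [3]). For probability distributions,

$$W(\nu,\nu')\lesssim\frac{\mathbb I(K<m)}K+\Big(\sum_{0<|\mathbf k|\le K}\frac{(\nu_{\mathbf k}-\nu'_{\mathbf k})^2}{|\mathbf k|^2}\Big)^{1/2}. \tag{10}$$

Indeed, if $K=m$, expand the test function $\varphi$ in the cosine basis, with coefficients $a_{\mathbf k}$. Parseval's identity for its differences gives $\sum|\mathbf k|^2a_{\mathbf k}^2\lesssim1$, and the Cauchy–Schwarz inequality gives (10).

If $K<m$, place category $x$ at $(x-\frac12)/m$, and extend $\varphi$ to a Lipschitz function that is even and $2$-periodic in each variable. Convolve it with a product Jackson kernel of degree at most $K$. This changes it by $O(1/K)$ and preserves the Lipschitz bound. The same argument then applies, using Parseval's identity on $[0,1]^d$.

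For the minimizer $\hat\nu$ of (3), the last term of (10) is at most $2S(\nu)$. By (9),

$$\mathrm E\,S(\nu)^2\lesssim n^{-1}\sum_{1\le2^t\le K}2^{t(\tau-2)}.$$

When $K<m$, we also have $1/K=n^{-1/2}K^{\tau/2-1}$. The three cases follow.

### B.2 Lower bounds in Theorem 1

Put masses $\frac12\pm c/\sqrt n$ and $\frac12\mp c/\sqrt n$ on two opposite corners, with $c>0$ small. These two distributions cannot be told apart reliably even if the modes are observed. So $R_1,R_W\gtrsim n^{-1/2}$. This settles the case $K<64$, and also the bound on $R_W$ for $\tau<2$. Assume from now on that $K\ge64$.

Let $\nu^0=\frac12\,\mathrm{uniform}+\frac14(\delta_1+\delta_m)$. By Proposition A.2, $\nu^0P_h(x)\gtrsim1/m$ for every $x$. All distributions below are at least $\frac12(\nu^0)^{\otimes d}$, so all their answer probabilities are $\gtrsim m^{-d}$.

For each integer $w\le m/32$, fix a maximal row of adjacent bumps of width $w$, starting from $\lceil3m/8\rceil$. It has $\asymp m/w$ members and covers $[7m/16,9m/16]$.

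**One width.** Take $w=\lceil m/K\rceil$. Let $\rho^{(z)}$ range over the $\asymp K^d$ tensor products of $d$ bumps of the row. For signs $\theta_z$, put

$$\nu^\theta=(\nu^0)^{\otimes d}+\varepsilon\sum_z\theta_z\rho^{(z)},\qquad\varepsilon=cK^{\tau/2}/\sqrt n\le c.$$

By Proposition A.6, $m\sum_x(\rho P_h(x))^2\lesssim K^{-1-2\gamma(\pi_h)}$ for each bump $\rho$. Changing one sign therefore changes the law of an answer by a $\chi^2$ divergence $\lesssim\varepsilon^2K^{-\tau}=c^2/n$. For small $c$, the two laws of the sample are within total variation distance $1/2$. By Assouad's argument [14], under uniformly random signs, any estimator of a given sign errs with probability at least $1/4$.

The $\rho^{(z)}$ have disjoint supports and $\|\rho^{(z)}\|_1\asymp K^{-d}$. Hence $R_1\gtrsim\varepsilon$, as claimed.

Each $\rho^{(z)}$ is constant on $2^d$ cubes of side $w$. On each cube, let $\varphi_z$ be the sign of $\rho^{(z)}$ times the distance to the complement of the cube, divided by $2m$. Set $\varphi_z=0$ elsewhere. Every sum $\sum_z\pm\varphi_z$ is an admissible test function, so

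$$W(\hat\nu,\nu^\theta)\ge\sum_z\Big|\sum\varphi_z\,(\hat\nu-\nu^\theta)\Big|.$$

Since $\sum\varphi_z\rho^{(z)}\gtrsim K^{-d-1}$, we obtain $R_W\gtrsim\varepsilon/K$. This is the claim for $\tau>2$.

**The critical case.** If $\tau=2$, then $d=1$, $\gamma=1/2$, $s=3/2$, and $W=m^{-1}\sum_i|\hat F(i)-F(i)|$.

Use all widths $w$ that are powers of two in $[m/K,m/32]$. There are $T\asymp\log K$ of them. Add to $\nu^0$ every bump of every corresponding row, with coefficient $\theta\,cm/(w\sqrt n)$. The variables $\theta$, one per bump, are independent with density $\cos^2(\varpi\theta/2)$ on $[-1,1]$. Since $\sum_wcm/(w\sqrt n)\le2c$, the result is at least $\nu^0/2$ for small $c$.

Fix $i\in[7m/16,9m/16]$. Then

$$F^\theta(i)=F_{\nu^0}(i)+\frac c{\sqrt n}\sum_w\theta_w\,t_w(i),$$

where $\theta_w$ belongs to a tent of width $w$ covering $i$, and $t_w(i)\in[0,1]$ is the relative height of that tent at $i$. The average over $i$ of $t(i)=\sum_wt_w(i)$ is $\gtrsim T$.

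Consider the direction that increases these $T$ parameters at unit speed. In this direction the prior has Fisher information $\varpi^2T$. By Proposition A.6, the Fisher information of the sample is

$$\lesssim\sum_x\Big(\sum_ww^{-1/2}\big(1+|x-i|/w\big)^{-3/2}\Big)^2\lesssim\sum_{w\le w'}(w/w')^{1/2}\lesssim T.$$

The van Trees inequality [7] bounds the Bayes mean square error of a linear functional from below by its squared directional derivative, divided by the sum of the prior information and the mean sample information. For $F^\theta(i)$, this error is therefore $\gtrsim t(i)^2/(nT)$.

Let $\theta'$ be a draw from the posterior, conditionally independent of $\theta$, and put $U=F^\theta(i)-F^{\theta'}(i)$. Then $\mathrm EU^2\gtrsim t(i)^2/(nT)$. Since $\theta'$ also follows the prior, $\mathrm EU^4\lesssim T^2/n^2$. By Hölder's inequality, every estimator satisfies

$$2\,\mathrm E|\hat F(i)-F^\theta(i)|\ge\mathrm E|U|\ge\frac{(\mathrm EU^2)^{3/2}}{(\mathrm EU^4)^{1/2}}\gtrsim\frac{t(i)^3}{T^{5/2}\sqrt n}.$$

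Averaging over $i$ and applying Jensen's inequality gives $R_W\gtrsim\sqrt{T/n}$. ∎

### B.3 Proof of Theorem 2

For a signed measure on one scale, let $\|\rho\|_*^2=\sum_{k\ge0}(1+k)^{-2}\rho_k^2$. Formula (7), with the extra term $\rho_0i/m$, gives $m^{-1}\sum_iF_\rho(i)^2\lesssim\|\rho\|_*^2$. Taking tensor products of this operator bound,

$$D(\tilde\nu,\nu)^2\lesssim\sum_{\mathbf k}(\tilde\nu_{\mathbf k}-\nu_{\mathbf k})^2\prod_h(1+k_h)^{-2}. \tag{11}$$

Consequently

$$\mathrm E\,D(\tilde\nu,\nu)^2\lesssim\frac1n\prod_h\max_x\sum_k\frac{\psi_k^{(h)}(x)^2}{(1+k)^2}.$$

By (2) and dyadic summation, the $h$th factor is bounded when $\gamma(\pi_h)<1/2$. This proves sufficiency.

Conversely, suppose $\pi_1\le3/8$. Restrict to $\nu=\nu'\otimes\delta_1^{\otimes(d-1)}$, so that the other items carry no information and $F_\nu(\mathbf x)=F_{\nu'}(x_1)$. Average an estimate of $F_\nu$ over $x_2,\dots,x_d$. This gives an estimate of $F_{\nu'}$ whose mean absolute error is at most the loss $D$. After projection, we see that $2R_D$ is at least the one-item risk $R_W$ at precision $\pi_1$. By Theorem 1, $\sqrt n$ times this risk is unbounded along $m=n$. ∎

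### B.4 Proof of Theorem 3

For $\pi<\pi'$, couple two searches with the same target, break points and blind choices. Let each comparison be perfect for both with probability $\pi$, and perfect only for the second with probability $\pi'-\pi$.

**Estimating the precision.** If $\mu=1$, the second answer never exceeds the first. Suppose the first break point is $y$, the first comparison is perfect only for the second search, and the blind choice is the right part. Then the answers differ by at least $y/2$ on average, by the monotonicity in Proposition A.2. Thus

$$\mathrm E_\pi Y_m-\mathrm E_{\pi'}Y_m\ge(\pi'-\pi)\sum_{y=1}^m\frac{(m-y)y}{2m^2}\ge(\pi'-\pi)\frac m{16}.$$

Choose $\hat\pi_h$ in the given interval so that the model mean is nearest to the mean of the control sample. Then $\mathrm E(\hat\pi_h-\pi_h)^2\lesssim1/n$.

**Sensitivity to the precision.** Now let $\mu$ be arbitrary, and let $I_t$ be the interval of the first search after $t$ steps. The searches separate at the next step with conditional probability at most $\pi'-\pi$, and both answers then lie in $I_t$. Whichever part is kept, a step multiplies the expectation of $|I_t|-1$ by at most $3/4$. Hence $\eta=P_\pi(\mu,\cdot)-P_{\pi'}(\mu,\cdot)$ satisfies

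$$|\eta_k|\lesssim|\pi-\pi'|\sum_{t\ge0}\min\big(1,k(3/4)^t\big)\lesssim|\pi-\pi'|\log(2+k).$$

Let $\hat P_h$ be the matrix at $\hat\pi_h$. Apply Proposition A.5 with a fixed $\epsilon>0$ so small that $\gamma+2\epsilon<1/2$ throughout the given interval. By dyadic summation, every row of $P_h\hat P_h^{-1}-\mathrm{Id}$ has $\|\cdot\|_*$-norm $\lesssim|\hat\pi_h-\pi_h|$.

**Conclusion.** Form $\tilde\nu$ with the matrices $\hat P_h$, and condition on the control samples. Its fluctuation is $O(n^{-1/2})$ in $D$, as in B.3. Its mean is $\nu\bigotimes_h(P_h\hat P_h^{-1})$. Since $\|\delta_\mu\|_*\lesssim1$, replacing the factors by the identity one at a time and using (11) bounds the bias by $O(\sum_h|\hat\pi_h-\pi_h|)$. Take expectations and pass to the nearest probability distribution. ∎
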